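# Delayed Gradients for Optimizing Rough Losses: An Exponential Speedup of Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of asynchronous stochastic gradient descent (ASGD) treats delay as a cost and aims at a linear speedup over SGD. In this paper, we show that delay itself can give an exponential speedup. We consider a loss on $\mathbb R^d$ that differs by at most $\nu$ from an unknown $L$-smooth function $f$, and we seek a point with $\|\nabla f\|\le\epsilon$. The delay equation of ASGD has a property that the diffusion of SGD lacks: over one delay interval, the drift cannot react to the noise. Combining this property with a dimension-free *moment estimate*, we prove that constant-step ASGD with isotropic gradient noise tolerates $\nu$ of order $\epsilon^2/(L\sqrt d)$. Up to a factor $\sqrt{\log d}$, this is optimal among all algorithms with polynomially many queries. Without delay, the same update tolerates only $\epsilon^2\log d/(Ld)$, however its step sizes, batch sizes and noise levels are adapted. As a consequence, there are problems that $n$ asynchronous workers solve with $O(\log n)$ gradients each, while sequential and synchronous SGD need $e^{\Omega(n)}$ iterations.

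## 1 Introduction

In asynchronous stochastic gradient descent, several workers compute stochastic gradients of a loss $F$, and a master applies each gradient on arrival [Agarwal and Duchi, 2011; Recht et al., 2011]. The model changes while a gradient is being computed, so the update is

$$x_{k+1}=x_k-\eta\big(\nabla F(x_{k-l_k})+\xi_k\big),\tag{1}$$

with learning rate $\eta$, delay $l_k$ and gradient noise $\xi_k$.

Discrete analyses of (1) bound the damage done by the delay. For smooth losses, it affects only a lower-order term [Lian et al., 2015; Arjevani et al., 2020; Mishchenko et al., 2022; Koloskova et al., 2022]. In these results, the advantage over synchronous SGD comes from removing idle time. Begunov and Tyurin [2026] show that synchronous SGD is already nearly optimal in many such regimes.

He et al. [2018] proposed to study the optimization path of ASGD through a stochastic differential delay equation (SDDE). They analyzed it by moment estimation and by energy functions, with the aim of obtaining better rates than the discrete view gives. Related works connect delay with momentum [Mitliagkas et al., 2016; An et al., 2018] and with the linear stability of minima [Giladi et al., 2020]. Yu et al. [2024] found that a small delay can slightly accelerate convergence on quadratics. These works leave a basic question open: can ASGD efficiently solve problems that SGD cannot?

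We study this question for *rough* losses $F=f+P$. Here $f$ is well behaved, while $P$ is Lipschitz and satisfies $|P|\le\nu$. This is a standard model of an empirical risk $F$ and its population risk $f$. It has been studied with simulated annealing [Belloni et al., 2015] and Langevin dynamics [Zhang et al., 2017]. Optimal tolerances for $\nu$ have been obtained by algorithms that smooth $F$ explicitly, querying it at randomly perturbed points [Risteski and Li, 2016; Jin et al., 2018]; see also [Duchi et al., 2012; Vardhan and Stich, 2022]. Kleinberg et al. [2018] observed that one step of SGD noise smooths the loss implicitly. Ozgul et al. [2026] proved an exponential gap between constant and decaying learning rates.

In this paper, we answer the question positively. First, we bound the average of $\nabla P$ along the path of ASGD. The bound does not depend on the dimension, and it is quadratic rather than exponential in $\nu$. Second, we derive the following results.

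1. ASGD finds an $\epsilon$-stationary point of $f$ for $\nu$ up to order $\epsilon^2/(L\sqrt d)$, when the noise has a dominant isotropic Gaussian part. It uses the usual $O(\epsilon^{-4})$ gradients. We also treat more general noise and nonsmooth convex $f$.
2. Without delay, the same update needs $\exp(\Omega(\nu Ld/\epsilon^2))$ iterations. This holds for every adaptive choice of step sizes and noise levels, and for every way of forming the output.
3. Every algorithm needs $\exp(\Omega(\nu^2L^2d/\epsilon^4))$ queries.

For a number of steps polynomial in $d$, these results give the following tolerances.

| Method | Tolerable $\nu L/\epsilon^2$ |
|---|---|
| Sequential or synchronous SGD, any schedule | $O(\log d/d)$ |
| ASGD, constant step size | $\Omega(1/\sqrt d)$ |
| Any algorithm | $O(\sqrt{\log d/d})$ |

Explicit Gaussian smoothing also reaches the order $1/\sqrt d$. Our contribution is that delay alone reaches it, and that no tuning of SGD does. To our knowledge, this is the first proof that staleness can reduce the running time of SGD from superpolynomial to polynomial.

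## 2 Backgrounds

In this section, we state the assumptions and recall the continuous model.

### 2.1 Basic Settings of ASGD

**Loss.** Let $F=f+P$ on $\mathbb R^d$, where $|P|\le\nu$ and $P$ is $G$-Lipschitz. The function $f$ will be either smooth, or convex and Lipschitz. The algorithm has access only to $F$. We assume that $f$ and $P$ are differentiable at $x_0$, and write $G_0=\|\nabla P(x_0)\|\le G$. On the null sets where the gradients do not exist, we set $\nabla P=0$ and let $\nabla f$ be a measurable subgradient. We always take $\nabla F=\nabla f+\nabla P$.

**Noise.** In (1), $\xi_k=\xi(x_{k-l_k},\omega_k)$ with i.i.d. samples $\omega_k$. For every $x$, we assume $\mathbb E\xi(x,\omega)=0$ and $\mathbb E\|\xi(x,\omega)\|^2\le V$. We also assume that one of the following conditions holds for all $x$, with $\sigma>0$.

- **(N1)** $\xi(x,\omega)$ has the law of $\sigma z+\zeta_x$, where $z\sim N(0,I)$ is independent of $\zeta_x$.
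- **(N2)** $\mathrm{Cov}\,\xi(x,\omega)\succeq\sigma^2I$ and $\mathbb E\|\xi(x,\omega)\|^3\le\Gamma$. Moreover, $P$ is differentiable with $\Lambda$-Lipschitz gradient.

Condition (N1) covers the Gaussian model of He et al. [2018] with any state-dependent covariance $\Sigma(x)\succeq\sigma^2I$. It also covers arbitrary sampling noise with Gaussian noise added. Under (N1), every $x_k$ with $k\ge1$ has a density, so the conventions on null sets play no role. Condition (N2) allows discrete mini-batch noise.

**Delays.** The delays $0\le l_k\le k$ are deterministic. Random delays that are independent of the samples are handled by conditioning. We say that step $k$ *reads* $x_{k-l_k}$. A set of consecutive steps $\{a,\dots,a+N-1\}$ is a *window* if each of its steps reads one of $x_0,\dots,x_a$. We assume that there are integers $n,r\ge1$ such that:

- **(D1)** $l_k\le rn$ for all $k$;
- **(D2)** no iterate $x_j$ with $j\ge1$ is read by two steps;
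- **(D3)** any $n$ consecutive steps can be split into at most $r$ windows.

The cyclic architecture $l_k=\min\{k,n-1\}$ satisfies these conditions with $r=1$. They also hold for workers of comparable speed.

**Proposition 2.1.** *Suppose that $n$ workers start from $x_0$ at time $0$, and that each reads the model immediately after its own update. If every computation takes a time in $[1,T]$, then (D1)–(D3) hold with $r=\lfloor T\rfloor+1$.*

*Proof.* During one computation, every other worker delivers at most $r$ gradients, which gives (D1). An iterate $x_j$ with $j\ge1$ is read only by the worker that produced it, which gives (D2).

Consider $n$ consecutive steps, the first at time $t$. Every worker delivers in $(t,t+T]$, so all these steps occur in $[t,t+T]$. Group them by the intervals $[t+i,t+i+1)$, $0\le i<r$. A step in the $i$-th group uses a model read before time $t+i$. Hence each nonempty group is a window. $\Box$

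Throughout, $C$ and $c$ denote positive constants that depend only on $r$. We write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$ and

$$\tau=\eta n,\qquad X_m=x_{mn},\qquad I_m=\{mn,\dots,mn+n-1\}.$$

We call $I_m$ the $m$-th *round*.

### 2.2 Stochastic Differential Delay Equation

For a constant delay and learning rate, the model of He et al. [2018] is

$$\mathrm dX(t)=-\nabla F(X(t-\tau))\,\mathrm dt+\sqrt\eta\,\Sigma(X(t-\tau))^{1/2}\,\mathrm dB(t).\tag{2}$$

Once the path is known up to time $t$, both coefficients are known up to time $t+\tau$. On $[t,t+\tau]$ the solution is therefore conditionally Gaussian, however rough $F$ is. Windows are the discrete form of this property.

The following intuition guides the proofs. Let $\Sigma=\sigma^2I$, and call $\Theta=\eta\sigma^2$ the temperature. Thermal fluctuation contributes about $Ld\Theta$ to $\|\nabla f\|^2$. For $\tau=0$, the stationary density is proportional to $e^{-2F/\Theta}$. Leaving wells of depth $\nu$ then requires $\Theta\gtrsim\nu$, at the price $L\nu d$. For $\tau\asymp1/L$, we will show that $P$ contributes only $L\nu^2/\Theta$. The choice $\Theta=\nu/\sqrt d$ then gives the total $L\nu\sqrt d$.

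## 3 Smoothing Effect of Asynchronous Optimization Methods

In this section, we first prove a moment estimate for Gaussian random walks. We then use it to bound the error that $P$ introduces into the updates.

### 3.1 Moment Estimation

Davie [2007] showed that the time integral of a derivative of a function along a Brownian path is controlled by the supremum of the function; see also [Catellier and Gubinelli, 2016]. Applying this to each coordinate loses a factor $d$, which would cancel our gain. We need a discrete second-moment version with no dependence on $d$.

**Lemma 3.1.** *Let $S_j=z_1+\dots+z_j$ with independent $z_i\sim N(0,I)$. Let $p_1,\dots,p_N:\mathbb R^d\to\mathbb R$ be Lipschitz with $|p_j|\le A$. Then*

$$\sum_{1\le i<j\le N}\mathbb E\langle\nabla p_i(S_i),\nabla p_j(S_j)\rangle\le 6NA^2 .$$

*Proof.* Expand $p_j(\sqrt j\,z)=\sum_\alpha c_{j,\alpha}H_\alpha(z)$ in the orthonormal Hermite basis of the standard Gaussian measure. Put $a_{j,m}=(\sum_{|\alpha|=m}c_{j,\alpha}^2)^{1/2}$, so that $\sum_m a_{j,m}^2\le A^2$.

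Lipschitz functions belong to the Gaussian Sobolev space, so we may differentiate termwise, using $\partial_uH_\alpha=\sqrt{\alpha_u}H_{\alpha-e_u}$. For $i<j$, Mehler's formula gives

$$\mathbb E\,H_\alpha(S_i/\sqrt i)\,H_{\alpha'}(S_j/\sqrt j)=\mathbf 1_{\alpha=\alpha'}\,(i/j)^{|\alpha|/2}.$$

Summing over the coordinates $u$ produces the factor $\sum_u\alpha_u=|\alpha|$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle\nabla p_i(S_i),\nabla p_j(S_j)\rangle=\sum_{\alpha\ne0}\frac{|\alpha|}{\sqrt{ij}}\Big(\frac ij\Big)^{\frac{|\alpha|-1}2}c_{i,\alpha}c_{j,\alpha}\le\sum_{m\ge1}\kappa_m(i,j)\,a_{i,m}a_{j,m},$$

where $\kappa_m(i,j)=m\,i^{m/2-1}j^{-m/2}$.

Summed over $i<j$, the terms with $m=1$ contribute at most $\frac12A^2(\sum_{j\le N}j^{-1/2})^2\le2NA^2$.

For $m\ge2$, comparison of monotone sums with integrals gives

$$\sum_{j>i}\kappa_m(i,j)\sqrt{i/j}\le m\,i^{\frac{m-1}2}\int_i^\infty t^{-\frac{m+1}2}\,\mathrm dt=\frac{2m}{m-1}\le4,$$

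$$\sum_{i<j}\kappa_m(i,j)\sqrt{j/i}\le m\,j^{-\frac{m-1}2}\int_0^j t^{\frac{m-3}2}\,\mathrm dt=\frac{2m}{m-1}\le4 .$$

Since $2a_{i,m}a_{j,m}\le a_{i,m}^2\sqrt{i/j}+a_{j,m}^2\sqrt{j/i}$, degree $m$ contributes at most $4\sum_ja_{j,m}^2$. All degrees $m\ge2$ together therefore contribute at most $4NA^2$. $\Box$

### 3.2 Approximation Error

Define $\beta\ge0$ by

$$\beta^2=\frac{G^2}n+\frac{12\nu^2}{n\eta^2\sigma^2}+\chi,\qquad\chi=\begin{cases}0&\text{under (N1)},\\ 3\eta\Lambda G\Gamma(3+\ln n)/\sigma^2&\text{under (N2)}.\end{cases}\tag{3}$$

**Theorem 3.2.** *Let $\{a,\dots,a+N-1\}$ be a window with $N\le n$. For every fixed $J\subset\{a+1,\dots,a+N\}$,*

$$\Big|\sum_{j\in J}\nabla P(x_j)\Big|_2\le n\beta .$$

*Proof.* Condition on $\omega_0,\dots,\omega_{a-1}$. All points read in the window are then fixed. Hence $\xi_a,\dots,\xi_{a+N-1}$ are independent, and

$$x_{a+j}=y_j-\eta(\xi_a+\dots+\xi_{a+j-1}),\qquad1\le j\le N,$$

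with deterministic $y_j$. Expand the squared norm of the sum. The diagonal terms contribute at most $nG^2$, so it remains to bound the off-diagonal terms.

(1) Assume (N1). Condition also on the $\zeta$-components of the noise and absorb them into $y_j$. Then $x_{a+j}=y_j-\eta\sigma S_j$, jointly in law. Let $p_j(u)=-P(y_j-\eta\sigma u)/(\eta\sigma)$ if $a+j\in J$, and $p_j=0$ otherwise. For $a+j\in J$ we have $\nabla p_j(S_j)=\nabla P(x_{a+j})$. By Lemma 3.1, the off-diagonal terms contribute at most $12n\nu^2/(\eta\sigma)^2$.

(2) Assume (N2). We use Lindeberg's replacement method. Let $\xi'_1,\dots,\xi'_m$ be any $m\le n$ of the noise vectors in the window. Let $\gamma_1,\dots,\gamma_m$ be independent centered Gaussian vectors with the same covariances. We claim that every $1$-Lipschitz $\phi$ satisfies

$$\Big|\mathbb E\phi\Big(\sum_i\xi_i'\Big)-\mathbb E\phi\Big(\sum_i\gamma_i\Big)\Big|\le\frac{\Gamma(3+\ln n)}{\sigma^2}.\tag{4}$$

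Replace the summands one at a time. The first replacement costs at most $2\Gamma^{1/3}\le2\Gamma/\sigma^2$, because $\sigma^2\le\Gamma^{2/3}$.

At the $i$-th replacement with $i\ge2$, the sum contains an independent summand $sz$, where $z\sim N(0,I)$ and $s^2=(i-1)\sigma^2$. For a unit vector $e$, Gaussian integration by parts gives

$$|\partial_e^3\,\mathbb E\phi(x+sz)|=s^{-2}\big|\mathbb E[\partial_e\phi(x+sz)(\langle z,e\rangle^2-1)]\big|\le\sqrt2/s^2.$$

Also $\mathbb E\|\gamma_i\|^4\le3(\mathbb E\|\xi_i'\|^2)^2$, so $\mathbb E\|\gamma_i\|^3\le3\Gamma$. The first two moments of $\xi'_i$ and $\gamma_i$ agree. By Taylor's formula, this replacement costs at most $\frac{\sqrt2}{6s^2}\cdot4\Gamma\le\Gamma/((i-1)\sigma^2)$. Summing over $i$ proves (4).

An off-diagonal term with $i<j$ has the form

$$\mathbb E\langle\nabla P(y_i-\eta u),\nabla P(y_j-\eta u-\eta w)\rangle,$$

where $u$ and $w$ are independent sums of noise vectors. The integrand is $2\eta\Lambda G$-Lipschitz in $u$ and $\eta\Lambda G$-Lipschitz in $w$. By two applications of (4), the term differs by at most $\chi$ from its value under Gaussian noise with the same covariances. There are fewer than $n^2$ such terms. The Gaussian noise has covariance at least $\sigma^2I$, so part (1) applies to it. $\Box$

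**Corollary 3.3.** *For every round $m$ and every fixed $I\subset I_m$,*

$$\Big|\sum_{k\in I}\nabla P(x_{k-l_k})\Big|_2\le n\big(2r^2\beta+G_0\mathbf 1_{m\le r}\big).\tag{5}$$

*Proof.* By (D1), $x_0$ is read only in rounds $m\le r$, and these reads contribute at most $nG_0$. The other indices read are distinct by (D2), and they lie in an interval of $(r+1)n$ integers. By (D3), the steps that produce these iterates are covered by at most $r(r+1)\le2r^2$ disjoint windows of length at most $n$. Apply Theorem 3.2 to each window and use the triangle inequality. $\Box$

In the continuous model, the Lipschitz constant of $P$ disappears from the estimate.

**Corollary 3.4.** *Suppose that $f,P\in C^1$ and that $\Sigma$ is continuous with $\Sigma\succeq\sigma^2I$. For $t\ge0$, the solution of (2) with a continuous initial segment satisfies*

$$\mathbb E\Big\|\frac1\tau\int_t^{t+\tau}\nabla P(X(s))\,\mathrm ds\Big\|^2\le\frac{12\nu^2}{\tau\eta\sigma^2}.$$

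*Proof.* Condition on the path up to time $t$, and let $h=\tau/N$. The increments of $X$ on the grid $t+jh$, $0\le j\le N$, are independent Gaussian vectors with covariance at least $\eta\sigma^2hI$. As in part (1) above, the Riemann average has second moment at most $G^2/N+12\nu^2/(N\eta\sigma^2h)$. Let $N\to\infty$ and use dominated convergence. $\Box$

**Discussion:** The bound in Corollary 3.4 is exactly the middle term of (3). The other two terms are discretization errors. In the diffusion scaling, where $\eta=\tau/n$ and a fixed noise law is multiplied by $\sqrt n$, they are $O(1/n)$ and $O(\ln n/\sqrt n)$. The smoothing effect therefore does not rely on exactly Gaussian noise.

## 4 Convergence Analysis: Energy Function Minimization

In this section, we turn (5) into convergence rates. Although ASGD runs on $F$, the energy functions involve only $f$. Let $f^*=\inf f>-\infty$ and $\Delta_m=\mathbb Ef(X_m)-f^*$. Define

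$$w_m=\max_{0\le i\le n}|x_{mn+i}-X_m|_2,\qquad W_m=w_{m-r}+\dots+w_m,$$

with $w_m=0$ for $m<0$. These quantities are finite because $\nabla F$ grows at most linearly.

We use two estimates. By (D1) and the triangle inequality,

$$|x_{k-l_k}-X_m|_2\le2W_m\qquad(k\in I_m).\tag{6}$$

The $\xi_k$ are martingale differences. Together with (5), this gives, for $I\subset I_m$,

$$\Big|\eta\sum_{k\in I}\big(\nabla P(x_{k-l_k})+\xi_k\big)\Big|_2\le\tau b_m,\qquad b_m=2r^2\beta+\sqrt{V/n}+G_0\mathbf 1_{m\le r}.\tag{7}$$

### 4.1 Smooth Objectives

**Theorem 4.1.** *Assume that $\nabla f$ is $L$-Lipschitz and $\tau\le1/(20rL)$. For every $M\ge1$,*

$$\frac1M\sum_{m<M}\mathbb E\|\nabla f(X_m)\|^2\le C\Big(\frac{\Delta_0+\tau G_0^2}{\tau M}+\beta^2+\frac Vn\Big).$$

*If also $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $0<\mu\le L$, then*

$$\Delta_M\le Ce^{-\mu\tau M/2}(\Delta_0+\tau G_0^2)+\frac C\mu\Big(\beta^2+\frac Vn\Big).$$

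*Proof.* We prove both claims together, taking $\mu=0$ for the first. Put $g_m=|\nabla f(X_m)|_2$ and $h_m=2LW_m+b_m$. By (1), (6) and (7),

$$|x_{mn+i}-X_m+i\eta\nabla f(X_m)|_2\le\tau h_m\qquad(0\le i\le n).\tag{8}$$

In particular, $w_m\le\tau(g_m+h_m)$.

Let $q=(1-\mu\tau/2)^{-1}$. Bernoulli's inequality gives $q^r\le40/39$. For a sequence $u$, define $\|u\|_q^2=\sum_{m=0}^{M-1}q^{m+1}u_m^2$. Since $W$ is a sum of $r+1\le2r$ shifts of $w$,

$$2L\|W\|_q\le4rLq^{r/2}\|w\|_q\le\tfrac14(\|g\|_q+\|h\|_q).$$

Hence $\|h\|_q\le\frac13\|g\|_q+\frac43\|b\|_q$, and so

$$\|h\|_q^2\le\tfrac29\|g\|_q^2+\tfrac{32}9\|b\|_q^2.\tag{9}$$

Because $L\le1/\tau$, all $x,u$ satisfy

$$f(x+u)\le f(x)-\tfrac\tau2\|\nabla f(x)\|^2+\tfrac1{2\tau}\|u+\tau\nabla f(x)\|^2.$$

Using (8) with $i=n$, and $g_m^2\ge2\mu\Delta_m$, we obtain

$$\Delta_{m+1}\le q^{-1}\Delta_m-\tfrac\tau4g_m^2+\tfrac\tau2h_m^2.$$

Define the energy function $\mathcal E_m=q^m\Delta_m$. Multiplying by $q^{m+1}$, summing over $m<M$ and using (9) gives

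$$\mathcal E_M+\tfrac{5\tau}{36}\|g\|_q^2\le\Delta_0+\tfrac{16\tau}9\|b\|_q^2 .$$

Finally, $\|b\|_q^2\le CG_0^2+C(\beta^2+V/n)\sum_{m<M}q^{m+1}$. The last sum equals $M$ if $\mu=0$, and it is at most $2q^M/(\mu\tau)$ otherwise. Both claims follow, since $q^{-M}\le e^{-\mu\tau M/2}$. $\Box$

**Corollary 4.2.** *Assume (N1), that $\nabla f$ is $L$-Lipschitz, and that $\epsilon^2\le G^2+V$. Let $D=(G^2+V)/\sigma^2$. There are constants $C_1,C_2,c$, depending only on $r$, such that the following holds. If*

$$n=\Big\lceil\frac{C_1(G^2+V)}{\epsilon^2}\Big\rceil,\qquad\eta=\frac1{20rLn},\qquad\nu\le\frac{c\,\epsilon^2}{L\sqrt D},$$

*then $\frac1M\sum_{m<M}\mathbb E\|\nabla f(X_m)\|^2\le\epsilon^2$ for every positive integer $M\ge C_2(L\Delta_0+G_0^2)/\epsilon^2$.*

*Proof.* For $C_1\ge1$, we have $n\le2C_1(G^2+V)/\epsilon^2$. By (3),

$$\beta^2+\frac Vn=\frac{G^2+V}n+\frac{4800\,r^2L^2\nu^2n}{\sigma^2}\le\Big(\frac1{C_1}+9600\,r^2C_1c^2\Big)\epsilon^2.\tag{10}$$

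Apply Theorem 4.1, choosing first $C_1$ and $C_2$ large and then $c$ small. $\Box$

**Discussion:** (1) If $d\sigma^2\ge G^2+\sup_x\mathbb E\|\zeta_x\|^2$, we may take $D\le2d$. The tolerance is then of order $\epsilon^2/(L\sqrt d)$. This condition can always be arranged by adding Gaussian noise, which at most doubles $G^2+V$.

(2) Apart from the initial term $G_0^2$, the number of gradients is $O((G^2+V)L\Delta_0/\epsilon^4)$. This is the usual complexity of SGD on the smooth function $f$ with noise variance $G^2+V$. In this sense, delay makes the systematic error $\nabla P$ no more harmful than independent noise. The choice of $n$ and $\eta$ does not use $\nu$.

### 4.2 Convex Objectives

**Theorem 4.3.** *Assume that $f$ is convex and $L_0$-Lipschitz with a minimizer $x^*$, and that $\beta\le L_0$ and $V\le nL_0^2$. Let $R=\|x_0-x^*\|+\tau G_0$, and let $\bar X$ be the average of $X_{2r+1},\dots,X_{2r+M}$. Then*

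$$\mathbb Ef(\bar X)-f^*\le C\Big(\frac{R^2}{\tau M}+\tau L_0^2+\tau M\beta^2\Big).$$

*Proof.* Put $R_m=|X_m-x^*|_2$ and $m_0=2r+1$. By (7), $w_m\le\tau(L_0+b_m)$. Hence $R_{m_0}\le C(R+\tau L_0)$, and $W_m\le C\tau L_0$ for $m\ge m_0$. Convexity and the Lipschitz property give, for every $x$,

$$\langle\nabla f(x),X_m-x^*\rangle\ge f(X_m)-f^*-2L_0\|x-X_m\|.$$

For $k\in I_m$, we have $\mathbb E\langle\xi_k,X_m-x^*\rangle=0$. Expanding $R_{m+1}^2$ and using (5) and (6), we obtain for $m\ge m_0$

$$\begin{aligned}R_{m+1}^2&\le R_m^2-2\tau\Delta_m+C\tau^2L_0^2+4r^2\tau\beta R_m\\&\le(1+1/M)R_m^2-2\tau\Delta_m+C\tau^2(L_0^2+M\beta^2).\end{aligned}$$

Sum the increments of the energy function $(1+1/M)^{m_0-m}R_m^2$ over $M$ rounds. Since $\Delta_m\ge0$ and $(1+1/M)^M\le e$,

$$\frac{2\tau}e\sum_{m=m_0}^{m_0+M-1}\Delta_m\le R_{m_0}^2+CM\tau^2(L_0^2+M\beta^2).$$

Jensen's inequality completes the proof. $\Box$

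**Discussion:** Assume (N1), $L_0=1$, $\tau=\epsilon\le1/5$ and $R\le1$. Take $M=\lceil\epsilon^{-2}\rceil$, $n\ge\max\{G^2/\epsilon^2,\,2\sup_x\mathbb E\|\zeta_x\|^2\}$ and $\sigma^2=n/(2d)$. Then we may take $V\le n$, and $\beta^2\le\epsilon^2+24d\nu^2/\epsilon^2$. The error is therefore $O(\epsilon)$ whenever $\nu\le\epsilon^2/\sqrt d$.

For convex optimization on the unit ball with polynomially many function evaluations, Risteski and Li [2016] identified the threshold $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms. ASGD reaches this order for $\epsilon\ge d^{-1/2}$.

## 5 Lower Bounds: Techniques and Examples

In this section, we show that the delay is necessary and that the tolerance of Corollary 4.2 is nearly optimal. We normalize $L=3/2$ and $\epsilon=1/100$, and we let $d\ge3$ and $0<\nu\le1$. Rescaling the argument and the values of the loss gives the general case, with $\nu$ in the exponents replaced by $\nu L/(15000\epsilon^2)$.

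For a unit vector $v$, define

$$f_v(x)=\tfrac12\|x\|^2-\tfrac1{16}\langle v,x\rangle\,(1-\|x\|^2)_+^2 .$$

An output $\hat x$ *succeeds* if $\|\nabla f_v(\hat x)\|\le1/100$. We draw $v$ uniformly from the sphere. We use the spherical cap bound $\mathbb P(\langle v,u\rangle\ge s)\le e^{-ds^2/2}$, valid for unit vectors $u$ and $s\ge0$ [Ball, 1997].

**Lemma 5.1.** *The function $f_v$ is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient. An output independent of $v$ succeeds with probability at most $e^{-d/8}$.*

*Proof.* The function $\langle v,x\rangle(1-\|x\|^2)_+^2$ is $C^1$. For $s=\|x\|<1$, its Hessian is

$$-4(1-s^2)\big(vx^T+xv^T+\langle v,x\rangle I\big)+8\langle v,x\rangle xx^T .$$

The norm of this matrix is at most $12s-4s^3\le8$, which proves the first claim.

By symmetry, the minimizer has the form $\lambda v$. Since $\nabla f_v(0)=-v/16$, we have $\lambda\ge1/24$. A successful $\hat x$ lies within $1/50$ of $\lambda v$, so $\langle v,\hat x\rangle\ge\frac12\|\hat x\|>0$. Apply the cap bound with $s=1/2$. $\Box$

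### 5.1 Gradient Methods without Delay

A *delay-free method* performs the updates

$$x_{k+1}=x_k-\eta_k\big(\nabla F(x_k)+\sigma_kz_k\big),\qquad z_k\sim N(0,I)\ \text{i.i.d.}\tag{11}$$

Here $\eta_k,\sigma_k>0$ are arbitrary measurable functions of the history $(x_j,F(x_j),\nabla F(x_j))_{j\le k}$ and of an independent random seed. After $K$ steps, the method outputs any measurable function of its history and seed.

This class contains SGD with any learning-rate schedule and synchronous SGD with any batch sizes. It also contains Langevin dynamics with any annealing schedule, and all forms of iterate averaging.

**Theorem 5.2.** *There exist a function $P$ with $|P|\le\nu$ and Lipschitz constant at most $101/\sqrt\nu$, and a point $x_0$ with $\|x_0\|=2$, with the following property. Every delay-free method run on $f_v+P$ from $x_0$ for $K$ steps succeeds with probability at most $(K+2)e^{-\nu d/12}$.*

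*Proof.* (1) *Construction.* Let $\rho=\|x\|$, and let $\theta\in[0,\pi]$ be the angle between $x$ and the first coordinate vector. Put $a=3/\sqrt\nu$ and define

$$A(\rho)=a\max\{10\min(\rho,1),\rho\},$$

$$P(x)=-\tfrac12\min\{(\rho^2-1)_+,2\nu\}+\mathrm{dist}\big(A(\rho)\theta,\,2\nu\mathbb Z\big),$$

with $P(0)=0$. The first term removes the radial slope on a thin shell, which stops small steps. The second term tilts the gradient sideways, which prevents large steps from jumping over the shell.

The two terms take values in $[-\nu,0]$ and $[0,\nu]$. Their Lipschitz constants are at most $\sqrt3$ and $10a\sqrt{\pi^2+1}\le99/\sqrt\nu$. The function $P$ is smooth outside a closed null set $Z$. This set consists of three spheres, the first coordinate axis and the level sets $A(\rho)\theta\in\nu\mathbb Z$. Choose $x_0\notin Z$ with $\|x_0\|=2$.

Let $F_0=\frac12\|x\|^2+P$. Outside the closed unit ball, $F_0=f_v+P$ for every $v$.

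(2) *Gradient steps cannot cross the shell.* We claim that for $x\notin Z$ with $\rho>1$,

$$\|x-\eta\nabla F_0(x)\|^2\ge\min\{\rho^2,1+\nu\}\qquad\text{for all }\eta\in\mathbb R.\tag{12}$$

Let $\alpha$ be the radial component of $\nabla F_0(x)$. Its tangential component has norm $A(\rho)/\rho$. Hence the distance $\ell$ from the origin to the line $x+\mathbb R\nabla F_0(x)$ satisfies

$$\ell^{-2}=\rho^{-2}+\alpha^2/A(\rho)^2 .$$

There are three cases.

- If $1<\rho^2<1+2\nu$, then $\alpha=0$ and $\ell=\rho$.
- If $1+2\nu<\rho^2<100$, then $\alpha=\rho$ and $A=10a$. Since $(1+\nu)(1+2\nu)\le6$, we get $\ell^{-2}\le\frac1{1+2\nu}+\frac\nu9\le\frac1{1+\nu}$.
- If $\rho>10$, then $|\alpha|\le\rho+\pi a$ and $A=a\rho$. We get $\ell^{-2}\le\frac1{100}+(\frac13+\frac\pi{10})^2<\frac12\le\frac1{1+\nu}$.

This proves (12).

(3) *The noise rarely crosses the shell.* Run the method on $F_0$. Let $\mathcal F_k$ be generated by the seed and $z_0,\dots,z_{k-1}$. Let $k^*$ be the first index with $\|x_{k^*}\|\le1$. Almost surely no iterate lies in $Z$, because every step is conditionally a nondegenerate Gaussian.

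Consider the energy function $\Phi(x)=\min\{1,\|x\|^{2-d}\}$. It is superharmonic on $\mathbb R^d$, so $\mathbb E\Phi(y+sz)\le\Phi(y)$ for all $y$ and $s$. Put $\kappa=(1+\nu)^{-(d-2)/2}$. By (12), on the event $\{k<k^*\}$,

$$\mathbb E[\Phi(x_{k+1})\mid\mathcal F_k]\le\Phi\big(x_k-\eta_k\nabla F_0(x_k)\big)\le\Phi(x_k)+\kappa .$$

Since $\Phi(x_0)\le\kappa$, it follows that

$$\mathbb P(k^*\le K)\le\mathbb E\Phi(x_{\min(K,k^*)})\le(K+1)\kappa\le(K+1)e^{-\nu d/12}.$$

The last step uses $\ln(1+\nu)\ge\nu/2$ and $d-2\ge d/3$.

(4) *The output does not reveal $v$.* Couple the runs on $F_0$ and on $f_v+P$ through the same seed and noise. On $\{k^*>K\}$ they have the same history, and hence the same output. The run on $F_0$ is independent of $v$. By Lemma 5.1, the success probability is at most $(K+1)e^{-\nu d/12}+e^{-d/8}\le(K+2)e^{-\nu d/12}$. $\Box$

We now run ASGD on the same problem.

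**Corollary 5.3 (exponential speedup).** *Fix $r$. There is $c>0$ such that the following holds for all large $d$. Take the problem of Theorem 5.2 with $\nu=c/\sqrt d$ and $G=101/\sqrt\nu$, and let the gradient noise be $N(0,\sigma^2I)$ with $\sigma^2=G^2/d$. Let $n=\lceil G^2/c\rceil$, which is of order $\sqrt d$.*

*(a) For every $v$ and all delays satisfying (D1)–(D3), ASGD with $\eta=1/(30rn)$ succeeds with probability at least $0.99$ at its last iterate after $O(\log n)$ rounds.*

*(b) Every delay-free method needs $e^{\Omega(n)}$ iterations to succeed with probability $1/2$.*

*Proof.* Here $V=G^2$, and $n\le2G^2/c$ for $c\le1$. The equality in (10) gives

$$\beta^2+V/n\le2c+C\nu^2d\,n/G^2\le Cc .$$

Apply Theorem 4.1 with $\mu=1/2$. Since $\|\nabla f_v\|^2\le3(f_v-f_v^*)$,

$$\mathbb E\|\nabla f_v(X_M)\|^2\le Ce^{-M/(120r)}(1+G^2)+Cc .$$

For small $c$ and a suitable $M=O(\log n)$, this is at most $10^{-6}$. Markov's inequality gives (a).

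By Theorem 5.2, a delay-free method needs $K\ge\frac12e^{c\sqrt d/12}-2$, which gives (b). $\Box$

**Discussion:** The two parts concern the same loss, initial point and stochastic gradients. The workers may all have equal speed, so idle time plays no role. The delay-free method may even change its noise level, which the ASGD run does not do. The whole gap is due to the delay.

### 5.2 Arbitrary Algorithms

The last result adapts the hidden-direction argument used by Singer and Vondrák [2015], Risteski and Li [2016] and Jin et al. [2018].

**Theorem 5.4.** *There are $1$-Lipschitz functions $P_v$ with $|P_v|\le\nu$ such that the following holds. Any randomized algorithm that queries the value and gradient of $f_v+P_v$ at $K$ points succeeds with probability at most $2Ke^{-128\nu^2d}+e^{-d/8}$.*

*Proof.* Let $\psi(t)=\max\{-16\nu,\min\{t,16\nu\}\}$ and

$$P_v(x)=\tfrac1{16}\psi(\langle v,x\rangle)(1-\|x\|^2)_+^2 .$$

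Then $|P_v|\le\nu$, and $\|\nabla P_v\|\le5/16$ almost everywhere. Moreover, $f_v+P_v=\frac12\|x\|^2$ on the open set

$$U_v=\{|\langle v,x\rangle|<16\nu\}\cup\{\|x\|>1\}.$$

Run the algorithm on $\frac12\|x\|^2$ with the same seed. Its queries and output are independent of $v$. By the cap bound, each query falls outside $U_v$ with probability at most $2e^{-128\nu^2d}$. If none does, the two runs coincide. A union bound and Lemma 5.1 complete the proof. $\Box$

## 6 Conclusions

In this paper, we used the conditional Gaussian structure of the delay equation to analyze ASGD on rough losses. Delay raises the tolerable roughness from order $1/d$ to order $1/\sqrt d$, up to logarithms, and the latter is nearly optimal among all algorithms with polynomially many queries. At that level, $n$ asynchronous workers achieve a speedup exponential in $n$.

The results have several limits. The separation is a worst-case statement in high dimension, and we did not optimize constants. Its hard instance is Lipschitz and piecewise smooth. Theorem 5.2 concerns the update (11), so it does not cover momentum or explicit smoothing. Finally, our delay conditions exclude exponentially distributed computation times, which can be arbitrarily short. Whether such workers attain the same tolerance remains open.

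## References

- A. Agarwal and J. C. Duchi. Distributed delayed stochastic optimization. *NeurIPS*, 2011.
- J. An, J. Lu, and L. Ying. Stochastic modified equations for the asynchronous stochastic gradient descent. arXiv:1805.08244, 2018.
- Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- G. Begunov and A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
- A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015.
- R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Processes and their Applications*, 2016.
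- A. M. Davie. Uniqueness of solutions of stochastic differential equations. *International Mathematics Research Notices*, 2007.
- J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.
- N. Giladi, M. Shpigel Nacson, E. Hoffer, and D. Soudry. At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? *ICLR*, 2020.
- L. He, Q. Meng, W. Chen, Z.-M. Ma, and T.-Y. Liu. Differential equations for modeling asynchronous algorithms. *IJCAI*, 2018. arXiv:1805.02991.
- C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.
- R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: When does SGD escape local minima? *ICML*, 2018.
- A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.
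- X. Lian, Y. Huang, Y. Li, and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. *NeurIPS*, 2015.
- K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.
- I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774, 2016.
- G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
- B. Recht, C. Ré, S. Wright, and F. Niu. Hogwild: A lock-free approach to parallelizing stochastic gradient descent. *NeurIPS*, 2011.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
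- H. Vardhan and S. U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052, 2022.
- S. Yu, W. Chen, and H. V. Poor. Distributed stochastic gradient descent with staleness: A stochastic delay differential equation based framework. arXiv:2406.11159, 2024.
- Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.
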